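\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\F{\mathcal F}
\renewcommand\P{\mathbb P}
\newcommand\ve{\varepsilon}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Coherent distributions with many experts:\\ trees, sumsets, and the Hilbert space bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ forecasts $X_i=\E[X|\F_i]$ of a Bernoulli variable $X$ with mean $p$. Apart from trivial cases, the Hilbert space bound for a symmetric quadratic objective is tight exactly when one can arrange $\sum_i(X_i-p)=a(X-p)$, where $a\in(0,n)$ depends on the objective. For $n=2$, Kravchenko showed that this is possible only on countably many curves in the $(a,p)$-plane. We show that a second phase appears for $n\ge3$. In one explicit region, tightness is equivalent to a Diophantine condition, and the distributions attaining the bound are mixtures of distributions built from finite trees. In another explicit region, the bound is always tight. These results and one further inequality decide tightness outside a small explicit set of parameters. The answer is complete for $p\in[1/3,2/3]$ and for $a\le(n-2)/(n-1)$. For example, for $p=1/2$ the bound is tight if and only if $a\le n-2$ or $a=n-2+2/M$ with an integer $M\ge2$. The second phase comes from duality and a sumset theorem for closed covers of an interval. The method also applies to unequal weights.
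\end{abstract}

\section{Introduction}

Fix $p\in(0,1)$ and $n\ge 2$. We write $\mathcal C_p^n$ for the set of joint distributions of $(X_1,\dots,X_n)$, where $X_i=\E[X|\F_i]$ for a Bernoulli random variable $X$ with mean $p$ and some sigma-algebras $\F_1,\dots,\F_n$. Such distributions are called \emph{coherent}. They describe the forecasts of $n$ experts who share a prior but have different information.

Suppose we want to maximize the expectation of a symmetric quadratic polynomial over $\mathcal C_p^n$. Every nontrivial problem of this kind reduces to the objective
$$f_a(x)=2a\sum_{i=1}^n(x_i-p)^2-\Big(\sum_{i=1}^n(x_i-p)\Big)^2,\qquad 0<a<n$$
(Lemma~\ref{hilbert}). Replacing conditional expectations by arbitrary orthogonal projections gives the \emph{Hilbert space bound}
\begin{equation}\label{bound}
\max_{\mu\in\mathcal C_p^n}\int f_a\,d\mu\le a^2p(1-p).
\end{equation}
It is tight if and only if some coherent forecasts satisfy
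\begin{equation}\label{identity}
\sum_{i=1}^n(X_i-p)=a(X-p).
\end{equation}
In words, the average forecast, moved away from the prior by the factor $n/a$, must predict the outcome without error.

\citet{Kr} discovered that for two experts this is a matter of arithmetic. Identity~\eqref{identity} forces the distribution onto finite ``ladders'', which exist only if $(a,p)$ lies on one of countably many curves. We ask what becomes of this obstruction when there are more experts. It turns out to survive in one part of the parameter space and to disappear in another.

Passing from $X$ to $1-X$, we assume throughout that $p\le1/2$. Convenient coordinates are
$$s=(n-a)p,\qquad u=(n-a)(1-p),$$
which range over the triangle $0<s\le u$, $s+u<n$. Identity~\eqref{identity} says that the total error $\sum_i|X-X_i|$ equals $s$ when $X=0$ and $u$ when $X=1$.

The role of ladders is taken over by \emph{tree distributions}. Consider a finite tree in which
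\begin{itemize}
\item every edge joins a white vertex to a black vertex;
\item every edge is assigned to one of the $n$ experts, and adjacent edges to different experts;
\item every edge $e$ has a label $x_e\in(0,1)$.
\end{itemize}
There is a unique probability measure on the vertices for which the masses of the black and white ends of each edge $e$ are in the ratio $x_e:(1-x_e)$. Let $X$ be the indicator of the black vertices. Expert $i$ observes the vertex, but cannot distinguish between the two ends of an edge assigned to $i$. Then $X_i=x_e$ at the ends of such an edge, and $X_i=X$ elsewhere. We call the tree \emph{balanced} if the labels add up to $s$ at every white vertex and the numbers $1-x_e$ add up to $u$ at every black vertex; see Figure~\ref{tree}. For $n=2$ the tree is a path, and we get a ladder.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[w/.style={circle,draw,minimum size=7mm},b/.style={circle,draw,fill=black,text=white,minimum size=7mm}]
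\node[w] (c) at (0,0) {5};
\node[b] (l) at (-2.8,0) {1};
\node[b] (r) at (2.8,0) {1};
\node[w] (l1) at (-5.4,1) {2};
\node[w] (l2) at (-5.4,-1) {2};
\node[w] (r1) at (5.4,1) {2};
\node[w] (r2) at (5.4,-1) {2};
\draw (l)--node[above]{$X_1=\frac16$}(c);
\draw (c)--node[above]{$X_2=\frac16$}(r);
\draw (l1)--node[above,sloped]{$X_2=\frac13$}(l);
\draw (l2)--node[below,sloped]{$X_3=\frac13$}(l);
\draw (r)--node[above,sloped]{$X_1=\frac13$}(r1);
\draw (r)--node[below,sloped]{$X_3=\frac13$}(r2);
\end{tikzpicture}
\caption{A balanced tree for $n=3$, $a=\frac12$, $p=\frac2{15}$. Masses are given in units of $\frac1{15}$.}
\label{tree}
\end{figure}

\begin{theorem}\label{main}
Let $n\ge2$, $0<a<n$ and $0<p\le1/2$. Put $d=\lfloor u\rfloor+1$ and
$$m_j=j-u-(j-1)s.$$
If $m_d\le0$, let $k$ be the largest integer in $\{d,\dots,n\}$ with $m_k\le0$.
\begin{enumerate}
\item If $m_d>0$, the bound~\eqref{bound} is tight if and only if there are positive integers $N_0,N_1$ with
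\begin{equation}\label{dioph}
N_0(1-s)+N_1(1-u)=1,\qquad dN_1\le N_0+N_1-1\le n\min(N_0,N_1).
\end{equation}
In that case there are finitely many balanced trees, and the maximizers are exactly the mixtures of their distributions.
\item If $m_d\le0$ and $\frac sn+\frac uk\le1$, the bound is tight. This includes all parameters with $s\ge1$.
\item If $m_d\le0$, $\frac sn+\frac uk>1$ and $u<(k+1)(1-s)$, the bound is not tight.
\end{enumerate}
\end{theorem}

For $n=2$ only the first case occurs, and it gives the ladders of \citet{Kr}. For $n\ge3$ the theorem covers all parameters except the quadrilaterals
$$Q_k=\Big\{(s,u):\ k\Big(1-\frac sn\Big)<u<k,\quad (k+1)(1-s)\le u<k+1-ks\Big\},\qquad 2\le k\le n-1.$$
Their share of the area of the parameter triangle is $13/378$ for $n=3$ (Figure~\ref{phase}) and is less than $3/(n^2(n-1))$ in general. We do not have a complete answer there. Proposition~\ref{wedges} shows that each $Q_k$ contains infinitely many wedges where the bound is tight, with regions of non-tightness between their tips.

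\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=4]
\fill[blue!25] (3,0)--(1,1)--(1.5,1.5)--cycle;
\fill[blue!25] (2,0)--(1,1)--(1.5,0.75)--cycle;
\fill[orange!35] (2,0.333)--(2,0.5)--(1.5,0.75)--(1.714,0.429)--cycle;
\draw[blue] (0.5,0.5)--(1,0) (0.667,0.667)--(1,0) (0.75,0.75)--(1,0)
 (0.667,0.667)--(2,0) (0.8,0.8)--(2,0) (0.857,0.857)--(2,0)
 (0.75,0.75)--(1,0.5) (0.75,0.75)--(1.5,0.5)
 (2,0.333)--(3,0) (2,0.4)--(3,0) (2,0.429)--(3,0);
\draw (0,0)--(1.5,1.5)--(3,0);
\draw[->] (0,0)--(3.15,0) node[right]{$u$};
\draw[->] (0,0)--(0,1.5) node[above]{$s$};
\foreach \x in {1,2,3} \node[below] at (\x,0) {$\x$};
\draw (0.02,1)--(-0.02,1) node[left]{$1$};
\node at (1.8,0.5) {\small $Q_2$};
\end{tikzpicture}
\caption{Theorem~\ref{main} for $n=3$. The bound is tight in the blue region. In the white region it is tight only on countably many segments, some of which are drawn.}
\label{phase}
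\end{figure}

The following ranges of parameters avoid the quadrilaterals, so the answer in them is complete.

\begin{corollary}\label{ranges}
Let $n\ge3$, $0<a<n$ and $0<p\le 1/2$.
\begin{enumerate}
\item Let $p\ge1/3$. Then~\eqref{bound} is tight for all $a\le n-2$. The tight values $a>n-2$ are given by~\eqref{dioph} and can accumulate only at $n-2$. For $p=1/2$ the set of all tight values is
$$(0,n-2]\ \cup\ \Big\{n-2+\frac2M:\ M=2,3,\dots\Big\}.$$
\item Let $a\le\frac{n-2}{n-1}$. Then~\eqref{bound} is tight if and only if
$$p\ge\frac{a}{(n-a)(n-2)}\qquad\text{or}\qquad p=\frac a{(n-a)\left(n-2+\frac1N\right)}\quad\text{for an integer }N\ge1.$$
\end{enumerate}
\end{corollary}

For instance, $\int f_{1/2}\,d\mu=-\sum_{i\ne j}\mathrm{cov}(X_i,X_j)$. So for $p\le 1/2$ the average covariance of three forecasts can reach its lower bound $-p(1-p)/24$ exactly when $p\ge\frac15$ or $p$ is one of the numbers $\frac{N}{5(N+1)}=\frac1{10},\frac2{15},\frac3{20},\dots$

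Neither phase depends on the symmetry between the experts.

\begin{theorem}\label{weighted}
Let $0<p\le1/2$, and let $w_1\ge\dots\ge w_n>0$ have sum $W>1$. Put $s=(W-1)p$ and $u=(W-1)(1-p)$, and consider the identity
\begin{equation}\label{pool}
X=p+\sum_{i=1}^nw_i(X_i-p).
\end{equation}
\begin{enumerate}
\item If $u<w_n$, coherent forecasts can satisfy~\eqref{pool} only when $w$ lies in a countable union of hyperplanes depending on $p$, and their distribution then has finite support.
\item If $s\ge w_1$, or more generally if $s+1\le\sum_{i\ge2}\min(w_i,s)$, then there are coherent forecasts satisfying~\eqref{pool}.
\end{enumerate}
\end{theorem}

For $n\ge3$, large equal weights satisfy the last inequality strictly. Hence, for every prior, there is a nonempty open set of linear aggregation rules each of which is error-free for some panel of experts.

The first parts of both theorems are proved in Section~\ref{sec:trees} by unfolding the support of a solution into a tree. The second parts are proved in Section~\ref{sec:dual}, and that argument is not constructive. If there were no solution, the signs of a dual certificate would split an interval into two closed sets whose sumsets miss two prescribed numbers. We rule this out by showing that each of the two sets would have to contain a longer interval than the other.

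\paragraph{Related literature.}
Coherent distributions go back to \citet{DDM}; see \citet{BP} for extremal problems about them. The Hilbert space approach is due to \citet{Ci} and \citet{ABST}. For $n$ experts, the case $a=n/2$ of~\eqref{bound} appears in \citet[Section~3.3]{Ci} and in \citet[Proposition~2]{AB}; the latter paper shows that it is tight for even $n$.

The closest work is \citet{Kr}. We take from it the equality condition and the idea of following a forecast back and forth between the two states. Our trees with a single black vertex and equal labels are the daisies of \citet{DP}. The separation step in Lemma~\ref{dual} is a form of the duality in \citet{ABS} and \citet{Kr}. Those papers exhibit dual solutions to prove upper bounds, whereas we exclude them to prove existence.

Convex combinations of distinct calibrated forecasts are not calibrated \citep{RG}, and rules of the form~\eqref{pool} were proposed as a remedy by \citet{SU}. Couplings with a constant sum are studied under the name of mixability \citep{WW}; there the marginals are given, while here they are unknown and linked across the states. Finally, the pattern of an interval together with discrete series is familiar from the problem of writing a scalar operator as a sum of projections \citep{KRS}. We use no results from that theory.

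\section{Hilbert space approach and tree distributions}\label{sec:trees}

We start with the reduction described in the introduction. It is standard, and its proof is in Appendix~\ref{app:hilbert}.

\begin{lemma}\label{hilbert}
Coherent forecasts satisfy
$$\E f_a(X_1,\dots,X_n)=a^2p(1-p)-\E\Big(\sum_i(X_i-p)-a(X-p)\Big)^2.$$
For $0<a<n$, the value $a^2p(1-p)$ is attained if the $X_i-p$ are allowed to be arbitrary orthogonal projections of $X-p$. A symmetric quadratic objective is either maximized by $X_i\equiv p$ or by $X_i\equiv X$, or is a positive multiple of some $f_a$ with $0<a<n$ plus an affine function.
\end{lemma}

To treat both theorems together, fix positive weights $w_i$ with sum $W$ and numbers $s,u>0$ with $s+u<W$ and $p=s/(s+u)$. In Theorem~\ref{main} all weights equal $1$. A law of $(X,X_1,\dots,X_n)$ on $\{0,1\}\times[0,1]^n$ comes from coherent forecasts if and only if $\E[X|X_i]=X_i$ for all $i$, that is,
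\begin{equation}\label{calib}
x\,\P(X_i\in dx,\,X=0)=(1-x)\,\P(X_i\in dx,\,X=1).
\end{equation}
This condition is linear and weakly closed. In particular, the maximum in~\eqref{bound} exists. We call a law \emph{exact} if it satisfies~\eqref{calib} and
\begin{equation}\label{errors}
\sum_iw_i|X-X_i|=\begin{cases}s&\text{if }X=0,\\ u&\text{if }X=1.\end{cases}
\end{equation}
Integrating~\eqref{calib} gives $s\,\P(X=0)=u\,\P(X=1)$, so an exact law automatically has $\E X=p$. Thus both theorems are about the existence of exact laws. For general weights, we call a tree balanced if its law is exact.

\subsection{Unfolding the support}

Let $K$ be the support of an exact law. A point $(\theta,x)\in K$ is \emph{white} if $\theta=0$ and \emph{black} if $\theta=1$. Expert $i$ \emph{errs} at this point if $x_i\ne\theta$. By continuity, \eqref{errors} holds at every point of $K$. The next statement is a version of Proposition~2.4 of \citet{Kr}.

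\begin{proposition}\label{partner}
Almost surely $|X-X_i|<1$. If $(\theta,x)\in K$ and $0<x_i<1$, then there is a point $(1-\theta,x')\in K$ with $x'_i=x_i$.
\end{proposition}

\begin{proof}
The first claim is~\eqref{calib} at $x=0$ and $x=1$. By~\eqref{calib}, the two measures $\P(X_i\in\cdot\,,X=\theta)$, $\theta=0,1$, have the same support inside $(0,1)$. Their supports are the projections of the white and black parts of $K$, because these parts are compact.
\end{proof}

We call $(1-\theta,x')$ an \emph{$i$-partner} of $(\theta,x)$. Suppose that $|\theta-x_i|<1$ everywhere on $K$, so that every error has a partner. An \emph{unfolding} of $K$ is a rooted tree grown as follows. The root carries any point of $K$. Given a vertex carrying $(\theta,x)$, take each expert $i$ who errs there, except the expert of the edge to the parent. Attach a new child carrying an $i$-partner, assign the new edge to $i$, and label it $x_i$. By~\eqref{errors}, a finite unfolding is a balanced tree. The support of its law consists of the points carried by its vertices.

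\begin{lemma}\label{unfold}
Suppose that $|\theta-x_i|<1$ on $K$ and that all unfoldings have depth at most $D$. Then $K$ is finite, and the exact law is a mixture of laws of balanced trees.
\end{lemma}

\begin{proof}
Degrees are at most $n$, so there are finitely many possible trees with their colors and assignments of experts. These data determine the labels, as one sees by solving~\eqref{errors} from the leaves inward. Every point of $K$ is the root of an unfolding, so $K$ is finite.

Let $\nu$ be the exact law and $\nu_T$ the law of one unfolding. Take the largest $c>0$ with $c\nu_T\le\nu$. Either $\nu=\nu_T$, or $(\nu-c\nu_T)/(1-c)$ is an exact law with smaller support, which again satisfies the hypotheses. Induction on $|K|$ finishes the proof.
\end{proof}

Consider a balanced tree with $N_0$ white vertices, $N_1$ black vertices, and $n_i$ edges assigned to expert $i$. The weighted errors of expert $i$ at the two ends of such an edge add up to $w_i$. Summing~\eqref{errors} over the vertices gives
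\begin{equation}\label{count}
N_0s+N_1u=\sum_in_iw_i,\qquad \sum_i n_i=N_0+N_1-1.
\end{equation}

\begin{proof}[Proof of part 1 of Theorem~\ref{weighted}]
Every weighted error is at most $u<w_n$, so $|\theta-x_i|<1$ on $K$. Suppose an edge of expert $i$ has weighted error $e$ at its parent end. The weighted error at its child end is $w_i-e$. So any edge leading further down has weighted error at most $u-(w_i-e)\le e-(w_n-u)$ at its parent end. This bounds the depth, and Lemma~\ref{unfold} applies. Now~\eqref{count} reads $(W-1)\big(N_0p+N_1(1-p)\big)=\sum_in_iw_i$. This affine equation in $w$ fails at $w=0$, so its solutions lie in a hyperplane.
\end{proof}

\subsection{Proof of part 1 of Theorem~\ref{main}}

Let all weights equal $1$ and $m_d>0$. Then $s<1$: for $d=1$ we have $s\le u<1$, and for $d\ge2$ we have $s<(d-u)/(d-1)\le1$. Hence $m_j=(1-u)+(j-1)(1-s)$ increases with $j$.

\subsubsection{Necessity}

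Take an exact law. If $J$ is the set of experts who err at a black point and $i\in J$, then~\eqref{errors} can be written as
\begin{equation}\label{descent}
x_i=m_{|J|}+\sum_{j\in J\setminus\{i\}}(s-x_j).
\end{equation}
Here $x_j\le s$ for all $j\in J$, because either $x_j=0$ or there is a white $j$-partner. If all errors at the point are less than $1$, then $|J|>u$, so $|J|\ge d$ and $x_i\ge m_d$. By Proposition~\ref{partner}, $X_i\ge m_d$ almost surely on $\{X=1\}$, and hence $x_i\ge m_d$ at every black point. Errors at white points are at most $s$. So all errors on $K$ are less than $1$, and $|J|\ge d$ at every black point.

Consider three consecutive edges on a downward path in an unfolding, the first of which leads to a black vertex. Let $x,x',x''$ be their labels. At the black vertex, \eqref{descent} gives $x\ge m_d+s-x'$. At the following white vertex, $x'+x''\le s$. Therefore
$$x''\le x-m_d,$$
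and the depth is bounded in terms of $m_d$ alone. By Lemma~\ref{unfold}, the law is a mixture of laws of balanced trees. Every balanced tree is an unfolding of its own support, so there are finitely many of them. Conversely, every mixture of their laws is exact.

For a balanced tree, \eqref{count} is the equation in~\eqref{dioph}. The inequalities in~\eqref{dioph} hold because the tree has $N_0+N_1-1$ edges, black degrees lie in $[d,n]$, and white degrees lie in $[1,n]$.

\subsubsection{Optimal distribution}

Suppose that~\eqref{dioph} holds, and let $E=N_0+N_1-1$. Choose $N_1$ black degrees in $[d,n]$ and $N_0$ white degrees in $[1,n]$ so that each list has sum $E$.

Any two lists of positive integers of lengths $N_0,N_1$ with sum $N_0+N_1-1$ are the degrees of a bipartite tree. This is clear for $N_0=N_1=1$. Otherwise the longer list (either one, in case of a tie) contains an entry $1$, and the other contains an entry at least $2$. Delete the former, decrease the latter, apply induction, and attach a leaf. Since degrees are at most $n$, we can assign the edges to experts greedily, moving away from a root.

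Give each white vertex the charge $1-s$ and each black vertex the charge $1-u$. The total charge is $1$. Removing an edge $e$ leaves two components, and we define
$$x_e=\text{the charge of the component containing the black end of }e.$$
Root this component at the black end. It splits into groups, each formed by a black vertex and its children, of which there are at least $d-1$. Each group has charge at least $m_d$, so $x_e>0$. The other component consists of a white vertex and possibly some components of the kind just considered, so $1-x_e\ge1-s>0$.

At a white vertex, the labels add up to the charge of all other vertices, which is $s$. In the same way, the numbers $1-x_e$ at a black vertex add up to $u$. So the tree is balanced.\qed

\subsection{Proof of part 3 of Theorem~\ref{main}}

Suppose that an exact law exists and $u<(k+1)(1-s)$. By Proposition~\ref{partner}, every nonzero error at a black point is at least $1-s$. So at most $k$ experts err there. Let $\rho$ be the sum of the laws of the $X_i$, restricted to $(0,1)$. Then
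$$D_0=\int(1-x)\,d\rho\le n(1-p),\qquad D_1=\int x\,d\rho\le kp,$$
since $D_\theta=\sum_i\P(0<X_i<1,\,X=\theta)$. Also $c=\int x(1-x)\,d\rho=(1-p)s=pu$. By the Cauchy--Schwarz inequality,
$$c\le D_1-\frac{D_1^2}{D_0+D_1}=\frac{D_0D_1}{D_0+D_1}.$$
Hence $\frac sn+\frac uk\le\frac c{D_0}+\frac c{D_1}\le1$, contrary to the assumption.\qed

\section{Duality approach}\label{sec:dual}

A \emph{cover} of $[0,w]$ is a pair of closed sets $(A,B)$ with $A\cup B=[0,w]$, $0\in A$ and $w\in B$. Sums of sets are Minkowski sums, and $jA$ denotes the sum of $j$ copies of $A$.

\begin{lemma}\label{dual}
If there is no exact law, then there are covers $(A_i,B_i)$ of $[0,w_i]$ such that
$$s\notin A_1+\dots+A_n,\qquad W-u\notin B_1+\dots+B_n.$$
If the weights are equal, the covers can be chosen equal.
\end{lemma}

\begin{proof}
Let $Z$ be the compact set of all $(\theta,x)\in\{0,1\}\times[0,1]^n$ satisfying~\eqref{errors}. Consider the subspace of $C(Z)$ formed by the functions
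$$\sum_i(x_i-\theta)g_i(x_i),\qquad g_i\in C[0,1].$$
Suppose it misses the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some probability measure on $Z$ annihilates the subspace. This measure satisfies~\eqref{calib}, so it is an exact law.

Hence there are $g_i$ for which the function is strictly positive on $Z$. For equal weights, averaging over permutations makes the $g_i$ equal. The covers
$$A_i=\{w_ix:\ xg_i(x)\le0\},\qquad B_i=\{w_ix:\ (1-x)g_i(x)\ge0\}$$
have the required properties.
\end{proof}

\subsection{Sumsets of covers}

For a nonempty compact set $A\subset\R$, let $\ell(A)$ be the largest length of a closed interval, possibly a single point, contained in $A$. The maximum exists by compactness. We will use the following observation.
\begin{itemize}
\item[$(*)$] Let a compact interval $I$ be the union of nonempty closed sets $A$ and $B$. If a closed interval $J\subset I$ misses $A$, then $\ell(B)>|J|$.
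\end{itemize}
Indeed, $J\ne I$ and $J$ is at a positive distance from $A$, so $J$ can be enlarged inside $I\setminus A\subset B$.

\begin{lemma}\label{sumset}
Let $n\ge2$ and $w_1\ge\dots\ge w_n>0$, and let $(A_i,B_i)$ be covers of $[0,w_i]$. If
$$0<s\le t\le\sum_{i\ge2}\min(w_i,s),$$
then $s\in\sum_iA_i$ or $t\in\sum_iB_i$.
\end{lemma}

\begin{proof}
Assume that neither holds. If $w_i>s$, then $s\notin A_i$, since all the other sets $A_j$ contain $0$. So $s\in B_i$, and we may replace $w_i$ by $s$ and intersect the cover with $[0,s]$. Thus we may assume
$$w_1\le s\le t\le w_2+\dots+w_n.$$

\emph{Step 1: every $r\in[0,w_1+w_2]$ belongs to $A_1+A_2$ or to $B_1+B_2$.}
Otherwise consider the segment $\{x+y=r\}$ in $[0,w_1]\times[0,w_2]$. It misses $A_1\times A_2$ and $B_1\times B_2$. So it is the disjoint union of its intersections with the closed sets $A_1\times B_2$ and $B_1\times A_2$. One endpoint has $x=0$ or $y=w_2$, and therefore lies in the first set. The other has $x=w_1$ or $y=0$, and lies in the second. This contradicts connectedness.

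\emph{Step 2.} Let $\alpha_i=\max A_i$ and $\beta_i=\min B_i$. Then $[\alpha_i,w_i]\subset B_i$ and $[0,\beta_i]\subset A_i$. Our assumption therefore forces $\sum_i\beta_i<s\le t<\sum_i\alpha_i$. We claim that
$$\sigma:=s-\sum_{i\ge3}\alpha_i\le w_2,\qquad \tau:=t-\sum_{i\ge3}\beta_i\ge w_2.$$
Note that $\sigma\notin A_1+A_2$, $\tau\notin B_1+B_2$, $\sigma<w_1+w_2$ and $\tau>0$.

If $\sigma>w_2$, then $\sigma\in B_1+B_2$ by Step 1. Moreover, $\sum_{i\ge3}\alpha_i\le t-\sigma\le\sum_{i\ge3}w_i$, so $t-\sigma\in\sum_{i\ge3}B_i$. This gives $t\in\sum_iB_i$.

If $\tau<w_2$, then $\tau\in A_1+A_2$ by Step 1. Moreover, $0\le s-\tau\le\sum_{i\ge3}\beta_i$, so $s-\tau\in\sum_{i\ge3}A_i$. This gives $s\in\sum_iA_i$. The claim follows.

\emph{Step 3: $\ell(B_2)>\ell(A_1)$.}
Let $[x,x+\ell]\subset A_1$ with $\ell=\ell(A_1)$. Start from $s-x\ge0$ and subtract $\alpha_3,\dots,\alpha_n$ one at a time. The steps are at most $w_2$, and the last value is $\sigma-x\le w_2$. So one of the values, say $y$, lies in $[0,w_2]$, and $s-x-y\in\sum_{i\ge3}A_i$. Since $s\notin\sum_iA_i$, the interval $[y-\ell,y]$ misses $A_2$. In particular it does not contain $0$, so it lies in $[0,w_2]$. Now apply $(*)$.

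\emph{Step 4: $\ell(A_1)>\ell(B_2)$.}
Let $[y-\ell,y]\subset B_2$ with $\ell=\ell(B_2)$. Start from $t-y-\sum_{i\ge3}\beta_i=\tau-y\ge0$ and replace the $\beta_i$ by $w_i$ one at a time. The steps are at most $w_1$, and the last value is at most $w_2-y\le w_1$. So one of the values, say $x$, lies in $[0,w_1]$, and $t-x-y\in\sum_{i\ge3}B_i$. The interval $[x,x+\ell]$ misses $B_1$. In particular it does not contain $w_1$, so it lies in $[0,w_1]$. Apply $(*)$ again.

Steps 3 and 4 contradict each other.
\end{proof}

We also need a version with different numbers of summands on the two sides.

\begin{lemma}\label{sumset2}
Let $(A,B)$ be a cover of $[0,1]$, let $2\le k\le L$ be integers, and let $0<s\le1$. If $ks/L\le t\le(k-1)s$, then $s\in LA$ or $t\in kB$.
\end{lemma}

\begin{proof}
Since $0\in A$, we have $jA\subset LA$ for $j\le L$. For $t\ge s$ the claim therefore follows from Lemma~\ref{sumset} with $k$ equal covers.

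Let $t<s$, and assume that $s\notin LA$ and $t\notin kB$. Then $s/L\in B\setminus A$ and $t/k\in A\setminus B$. By connectedness there is $z\in A\cap B$ with $s/L<z<t/k$. Put $r=t-(k-2)z$, so that $2z<r<s$. The sets $A'=A\cap[0,r]$ and $B'=B\cap[0,r]$ both contain $z$.

If an interval $J$ lies in $B'$, then $r-J$ lies in $[0,r]$ and misses $B$. By $(*)$, $\ell(A')>\ell(B')$.

Now let $[x,x+\ell]\subset A'$. The numbers $s-x-jz$, $0\le j\le L-2$, start above $0$, end below $2z<r$, and decrease in steps of $z<r$. So one of them, say $y$, lies in $[0,r]$. The interval $[y-\ell,y]$ misses $A$, hence does not contain $0$, hence lies in $[0,r]$. By $(*)$, $\ell(B')>\ell(A')$, a contradiction.
\end{proof}

\subsection{Tightness without arithmetic conditions}

\begin{proof}[Proof of part 2 of Theorem~\ref{weighted}]
Here $W-u=s+1$. If $s+1\le\sum_{i\ge2}\min(w_i,s)$, Lemma~\ref{sumset} with $t=s+1$ excludes the covers of Lemma~\ref{dual}. So an exact law exists. If $s\ge w_1$, then also $u\ge w_1$, and the inequality holds because its right side equals $W-w_1\ge W-u$.
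\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{main}]
If $s\ge1$, then $u\ge1$ and all $m_j\le0$. So $k=n$, and the hypothesis holds because $s+u<n$.

In general, $m_d\le0$ forces $d\ge2$, that is, $u\ge1$. Put $t=k-u$. The hypotheses give
$$\frac{ks}n\le t\le(k-1)\min(s,1).$$
Suppose there is no exact law. Lemma~\ref{dual} gives a cover $(A,B)$ of $[0,1]$ with $s\notin nA$ and $n-u\notin nB$. Since $1\in B$, we also have $t\notin kB$. If $k=n$, this contradicts Lemma~\ref{sumset}. If $k<n$, then $s<1$, and it contradicts Lemma~\ref{sumset2} with $L=n$.
\end{proof}

This completes the proofs of both theorems. Corollary~\ref{ranges} and the claims about the location and area of the $Q_k$ follow by direct computation; see Appendix~\ref{app:ranges}. If the total errors are prescribed and the number of experts is free, no exceptional region remains.

\begin{corollary}
Let $0<s\le u$ and $d=\lfloor u\rfloor+1$. Some finite panel of coherent experts has total error $s$ on $\{X=0\}$ and $u$ on $\{X=1\}$ if and only if either $u+(d-1)s\ge d$, or $N_0(1-s)+N_1(1-u)=1$ for some positive integers with $N_0>(d-1)N_1$.
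\end{corollary}

\begin{proof}
Adding experts who observe $X$ does not change the errors, so we may take $n$ as large as we wish. For large $n$ we have $\frac sn+\frac ud\le1$, and the last inequality in~\eqref{dioph} holds for any given $N_0,N_1$. Apply parts 1 and 2 of Theorem~\ref{main}.
\end{proof}

\subsection{The remaining quadrilaterals}

Let $2\le k\le n-1$ and $(s,u)\in Q_k$. Put
$$\ve=k-u>0,\qquad m=m_{k+1}=1+\ve-ks>0,$$
and for integers $N\ge0$ put
$$r_N=s-Nm,\qquad L_N=n+N\big(k(n-1)-1\big).$$

\begin{proposition}\label{wedges}
If $\frac\ve{k-1}\le r_N\le\frac{L_N\,\ve}k$ for some $N\ge1$, then~\eqref{bound} is tight. Conversely, if $s\le1/2$ and~\eqref{bound} is tight, then $0\le r_N\le L_N\,\ve$ for some $N\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:wedges}. The sufficient condition describes a wedge with nonempty interior and with tip at $(s,u)=\big(\frac N{kN+1},k\big)$. These tips lie on the side $u=k$ of $Q_k$, at the ends of segments from part 1 of Theorem~\ref{main}. Now take any other point in the relative interior of that side. Near it, $s<1/2$, only finitely many $r_N$ can be nonnegative, and these stay away from $0$. So the bound is not tight at nearby points of $Q_k$. The exact boundary between tightness and non-tightness inside $Q_k$ remains open.

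\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{hilbert}}\label{app:hilbert}

Work in $L_2$ and put $\hat X=X-p$, $\hat X_i=X_i-p$ and $S=\sum_i\hat X_i$. Since $\hat X_i$ is an orthogonal projection of $\hat X$, we have $\|\hat X_i\|^2=\langle\hat X_i,\hat X\rangle$. Hence
$$\E f_a=2a\langle S,\hat X\rangle-\|S\|^2=a^2\|\hat X\|^2-\|S-a\hat X\|^2.$$
Take vectors $e_1,\dots,e_n$ orthogonal to $\hat X$, with sum $0$ and with $\|e_i\|^2=\frac an(1-\frac an)\|\hat X\|^2$. The vectors $\frac an\hat X+e_i$ are then orthogonal projections of $\hat X$, and their sum is $a\hat X$.

Up to an affine function, whose expectation is constant on $\mathcal C_p^n$, a symmetric quadratic objective has the form $\lambda\sum_i(x_i-p)^2-\kappa\big(\sum_i(x_i-p)\big)^2$. Put $c=\langle S,\hat X\rangle/\|\hat X\|^2\in[0,n]$. The expectation of the objective is $\lambda c\|\hat X\|^2-\kappa\|S\|^2$, and the Cauchy--Schwarz inequality gives
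$$c^2\|\hat X\|^2\le\|S\|^2\le nc\|\hat X\|^2.$$
Both inequalities are equalities for $X_i\equiv p$, where $c=0$, and for $X_i\equiv X$, where $c=n$. If $\kappa\le0$, the expectation is at most $(\lambda-\kappa n)c\|\hat X\|^2$, which is largest at $c=0$ or $c=n$. If $\kappa>0$, the objective is $\kappa f_a$ with $a=\lambda/(2\kappa)$, and its expectation is at most $\kappa(2ac-c^2)\|\hat X\|^2$. This is largest at $c=0$ or $c=n$ unless $0<a<n$.\qed

\subsection{Proof of Corollary~\ref{ranges} and the area estimate}\label{app:ranges}

Suppose that neither part 1 nor part 2 of Theorem~\ref{main} applies. Then $2\le k\le n-1$ and $m_{k+1}>0$. With $\ve=k-u$, the parameters lie in the triangle
$$0<\ve<\frac{ks}n,\qquad ks<1+\ve.$$
Part 3 covers the portion where $(k+1)s<1+\ve$, and the rest is $Q_k$. On the whole triangle,
\begin{equation}\label{location}
s<\frac n{k(n-1)}\le\frac34,\qquad u>k-\frac1{n-1}\ge\frac32,\qquad s+u<k+\frac1k\le n-1+\frac1{n-1}.
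\end{equation}
Subtracting the areas of two triangles, we get
$$|Q_k|=\frac1{2k(n-1)}-\frac k{2(k+1)\big((n-1)(k+1)+1\big)}\le\frac3{2(n-1)k(k+1)},$$
where we used $(n-1)(k+1)+1\le(n-1)(k+2)$. The sum over $k\ge2$ is less than $\frac3{4(n-1)}$, and the parameter triangle has area $n^2/4$. For $n=3$ we have $|Q_2|=13/168$.

\emph{Part 1 of the corollary.} Here $u\le2s$, which is incompatible with~\eqref{location}. So part 1 or part 2 of the theorem applies. Let $a\le n-2$, that is, $s+u\ge2$. Either $s\ge1$, or $1<u<2$ and $m_d=m_2\le0$. In both cases the bound is tight.

Let $s+u\le2-\eta$ with $\eta>0$. Then $d\le2$ and $m_d>0$, so tightness is equivalent to~\eqref{dioph}. If $d=1$, then $N_0\le1/(1-s)\le2/\eta$. If $d=2$, then $N_0>N_1$, so $1\ge N_1(2-s-u)$ and $N_1\le1/\eta$. Each of $N_0,N_1$ is at most $n$ times the other, and for fixed $p$ the pair determines $a$. So there are finitely many tight values $a\ge n-2+\eta$.

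For $p=1/2$ and $a>n-2$ we have $s=u<1$. The equation in~\eqref{dioph} becomes $s=1-1/M$ with $M=N_0+N_1$, that is, $a=n-2+2/M$. For every $M\ge2$ the inequalities hold with $N_0=\lceil M/2\rceil$ and $N_1=\lfloor M/2\rfloor$.

\emph{Part 2 of the corollary.} We have $m_n=a-(n-2)s$. If $m_n\le0$, then also $m_d\le0$, because $m_j$ increases with $j$ when $s<1$ and is never positive when $s\ge1$. So $k=n$ and the bound is tight.

If $m_n>0$, then $s<\frac a{n-2}\le\frac1{n-1}$, so $u=n-a-s>n-1$ and $d=n$. The inequalities in~\eqref{dioph} are then equivalent to $N_0=(n-1)N_1+1$, and the equation becomes $N_1m_n=s$. This means $s=a/(n-2+1/N_1)$. It remains to substitute $s=(n-a)p$.\qed

\subsection{Proof of Proposition~\ref{wedges}}\label{app:wedges}

\emph{Sufficiency.} Suppose there is no exact law, and take the cover $(A,B)$ from Lemma~\ref{dual}. Then $s\notin nA$. Since $1\in B$, we also have $\ve\notin kB$ and $1+\ve\notin(k+1)B$. We show by induction that $r_j\notin L_jA$ for $0\le j\le N$. The case $j=0$ is known.

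Suppose that $j\ge1$ and $r_j$ is a sum of $L_j$ elements of $A$. Among the summands choose $k$ disjoint groups of size $n-1$, with sums $\sigma_1,\dots,\sigma_k$. Each $s-\sigma_i$ lies in $[0,1]\setminus A\subset B$. The number $y=m+\sum_i\sigma_i$ lies in $[0,r_{j-1}]\subset[0,1]$ and satisfies
$$y+\sum_i(s-\sigma_i)=1+\ve.$$
Hence $y\notin B$, and so $y\in A$. Replacing the $k(n-1)$ chosen summands by $y$ writes $r_{j-1}$ as a sum of $L_{j-1}$ elements of $A$, contrary to the induction hypothesis.

Thus $r_N\notin L_NA$ and $\ve\notin kB$. This contradicts Lemma~\ref{sumset2} with $(L_N,r_N,\ve)$ in place of $(L,s,t)$.

\emph{Necessity.} Take an exact law. Consider a black point at which some expert errs with a forecast greater than $\ve$, and let $j$ be the number of experts who err there. Their forecasts are at most $s$ and add up to $j-k+\ve$, so $j\ge k+1$. Also $j(1-s)\le u<k+1-ks$, so $(j-k)(1-s)<1$. Since $s\le1/2$, we get $j=k+1$. By~\eqref{descent}, all these forecasts lie in $[m,s]$, so they have partners.

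Grow a tree from a white point as in an unfolding, but at white vertices attach children only for forecasts greater than $\ve$. As in the proof of part 1 of Theorem~\ref{main}, the labels of the edges leading down to successive black vertices drop by at least $m$. So the tree is finite. If it has $N$ black vertices, then it has $kN+1$ white vertices and $(k+1)N$ edges, and its labels add up to $N(1+\ve)$.

The white vertices carry $n(kN+1)-(k+1)N=L_N$ forecasts that do not correspond to edges. Each of them lies in $[0,\ve]$, and their sum is $(kN+1)s-N(1+\ve)=r_N$.\qed

\end{document}
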